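\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Risk}{\mathcal{R}_n}

\title{The Tail-Sum Restriction and Polynomial-Time Estimation\\ on Approximate Sparsity Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate sparsity class of Zhang (2025) restricts both the re-ordered Fourier coefficients of a density and their tail sums. We ask how far the second restriction can be relaxed, for the cosine basis on $[0,1]$. Logarithmic decay of the tail sums is enough for a polynomial minimax rate. We show that, if a standard worst-case lattice problem needs exponential quantum time, a polynomial rate is attainable in polynomial time exactly when the tail bound decays polynomially. Under the same assumption we determine the best polynomial-time risk for every tail bound, up to replacing $n$ by a power of $n$. The upper bound is unconditional and is attained by one adaptive estimator. For tails of order $(\log J)^{-b}$, its risk is $O((\log n\log\log n)^{-b})$, which beats every series estimator with cutoff $n^p$. This rate is optimal in polynomial time under the lattice assumption, and also under the classical exponential hardness of learning with errors.
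\end{abstract}

\noindent\textbf{JEL classification codes:} C13; C14; C63

\section{Introduction}

Orthogonal series density estimators go back to \cite{cencov,kronmal}. Given an i.i.d.\ sample $\{X_i\}_{i=1}^n$ from a density $f=\sum_j\theta_j\phi_j$ on $[0,1]$, the hard-thresholding version is
\begin{equation}\label{eq:hard}
\tilde f_J=\sum_{j\le J}\hat\theta_j\mathbf 1\{|\hat\theta_j|\ge\lambda\}\phi_j,\qquad \hat\theta_j=\frac1n\sum_{i=1}^n\phi_j(X_i);
\end{equation}
see \cite{djkp,spades} for related procedures. Zhang \cite{zhang} studies it, with $J=n^p$, on the \emph{approximate sparsity class}. This class is defined by two restrictions,
\begin{equation}\label{eq:two}
|\theta_{(j)}|\le Aj^{-k}\quad(j\ge1),\qquad \sum_{j>J}\theta_j^2\le CJ^{-2k+1}\quad(J\ge1),
\end{equation}
where $\theta_{(j)}$ is the $j$-th largest coefficient in absolute value. Write $\kappa=(2k-1)/(2k)$. Under boundedness and regularity conditions, \cite{zhang} obtains the minimax rate $n^{-\kappa}$ for the mean integrated squared error (MISE), and the rate $(\log^2n/n)^\kappa$ for thresholding.

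The first restriction is meant for a researcher who does not know where the large coefficients are. However, the second already says roughly where they are. It gives $J\theta_{(2J)}^2\le CJ^{-2k+1}$, so it implies the first restriction up to the value of $A$. Re-ordering can therefore affect rates only if the tail bound is weakened. As \cite{zhang} remarks, some tail bound is necessary. In this paper we replace $CJ^{-2k+1}$ by an arbitrary function $\tau(J)\downarrow0$ and determine what remains possible for the cosine basis.

If computation is ignored, little is lost. For $k>1$, the rate $(\log^2n/n)^\kappa$ is minimax on the much larger class with $\tau(J)=\exp(-\sqrt{\log J})$, and even logarithmic tails give polynomial rates. The estimator (\ref{eq:hard}) attains these rates with a superpolynomial cutoff. The question is whether a feasible estimator can do the same.

Our answer is expressed through
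\begin{equation}\label{eq:rho}
\rho_\tau(N):=\inf_{r=1,2,\ldots}\max\left\{\tau(N^r),\ N^{-2^{-r}}\right\}.
\end{equation}
We construct an adaptive estimator with nearly quadratic running time and MISE $O(\rho_\tau(n^{\kappa/10}))$. In the other direction, assume that bounded distance decoding on lattices needs exponential quantum time. We show that every estimator with running time $T\ge n$ then has worst-case MISE at least of order $\rho_\tau(T^K)$, for a constant $K$. Under this assumption, the tail bound in (\ref{eq:two}) can be relaxed to any power of $J$, and no further, if a polynomial rate is wanted in polynomial time. For logarithmic tails the two bounds have the same order. The effective cutoff is then $n^{\Theta(\log\log n)}$, which is larger than any $n^p$. For such tails we also derive the lower bound from the classical hardness of learning with errors (LWE).

Several ingredients come from earlier work. Weak-$\ell_p$ balls are combined with polynomial tail conditions in \cite{donoho}, and our minimax calculation is a standard Fano argument. Cryptographic hardness of density estimation is known in high dimension, see \cite{kearns,clwe}. Our estimator repeatedly subtracts nearby observations. This idea is due to Blum, Kalai and Wasserman \cite{bkw} and, on the circle, to Bleichenbacher \cite{bleich}; see \cite{fgkp} for adversarial labels and \cite{kf} for LWE. Its digit-by-digit search follows \cite{gl,km}. Those algorithms use labelled examples with a uniform design, or chosen queries. Ours uses an unlabelled sample from an arbitrary square-integrable density.

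The closest lower bound is that of \cite{blprs}, where one-dimensional LWE with an exponentially large modulus is shown to be hard; see \cite{ginx} for general groups. Our reduction from LWE is a variant of theirs. These results turn dimension $d$ into frequencies of size $d^{\Theta(d)}$, which is too large to reach tails just above polynomial. For those tails we give a reduction that trades the amplitude of a cosine against its frequency, down to frequencies $2^{O(d)}$, and this trade-off matches our estimator. The reduction combines Regev's quantum step \cite{regev09}, cube states as in \cite{regev04}, and random sublattices as in \cite{khot}. Related reductions with superpolynomial running time appear in \cite{bsv,beyond}. We are not aware of an earlier determination of the polynomial-time rate for these density classes.

Section 2 defines the classes and the model of computation. Section 3 gives the minimax rate. Section 4 contains the estimator, the lower bound and two examples, and Section 5 concludes. All proofs are in the appendix.

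\section{Approximate Sparsity Class with a General Tail}

Throughout, $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. The norm $\|\cdot\|_2$ refers to Lebesgue measure. We write $a_n\lesssim b_n$ if $\limsup a_n/b_n<\infty$, and $a_n\asymp b_n$ if this holds in both directions.

\begin{definition}
Let $k>1/2$ and $A\ge1$. Let $\tau:[1,\infty)\to(0,\infty)$ be non-increasing with limit $0$. The class $\tilde\Theta_k(A,\tau)$ consists of the probability densities $f=\sum_j\theta_j\phi_j$ such that, for all positive integers $j$ and $J$,
\[
|\theta_{(j)}|\le Aj^{-k},\qquad \sum_{j>J}\theta_j^2\le\tau(J).
\]
The risk of an estimator is $\Risk(\hat f):=\sup_{f\in\tilde\Theta_k(A,\tau)}E_f\|\hat f_n-f\|_2^2$.
\end{definition}

The choice $\tau(J)=CJ^{-2k+1}$ gives the density class of \cite{zhang} for the cosine basis.

\begin{definition}
An estimator has running time $T(n)\ge n$ if a randomized Turing machine computes $\hat f_n(x)$ in at most $T(n)$ steps, given $n$ and read access to the first $T(n)$ binary digits of each of $X_1,\ldots,X_n$ and $x$. The same random coins are used for all $x$. The estimator is polynomial-time if $T(n)\lesssim n^p$ for some $p$.
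\end{definition}

The estimate need not be a series or a density. In particular, our lower bounds allow nonlinear post-processing, such as the truncation steps of \cite{gajek} used in \cite{zhang}.

\section{Minimax Rate for a General Tail}

Let $J\ge n$, and let $S\subseteq\{2,3,\ldots\}$ have at most $J$ elements. Define
\begin{equation}\label{eq:fS}
\tilde f_S:=1+\sum_{j\in S}\hat\theta_j\mathbf 1\{|\hat\theta_j|\ge\lambda\}\phi_j,\qquad\lambda:=10\sqrt{\log(J)/n}.
\end{equation}

\begin{lemma}\label{lm:thr}
There is a constant $C$, depending only on $k$ and $A$, such that for $n\ge2$ and $f\in\tilde\Theta_k(A,\tau)$,
\[
E_f\|\tilde f_S-f\|_2^2\le\sum_{j\ge2,\ j\notin S}\theta_j^2+C\left(\frac{\log J}{n}\right)^\kappa .
\]
This remains true if each $\hat\theta_j$ is computed with an error of at most $1/n$.
\end{lemma}

Taking $S=\{2,\ldots,J\}$ and optimizing over $J$ gives the statistical benchmark.

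\begin{theorem}\label{thm:minimax}
Let $\psi_\tau(n):=\inf_{J\ge n}\max\{\tau(J),(\log J/n)^\kappa\}$, where $J$ ranges over integers. Then $\inf_{\hat f}\Risk(\hat f)\lesssim\psi_\tau(n)$. If $k>1$ and $\tau(J)\gtrsim J^{-b}$ for some $0<b<2k-1$, then
\[
\inf_{\hat f}\Risk(\hat f)\asymp\psi_\tau(n).
\]
\end{theorem}

\section{Polynomial-Time Density Estimation}

\subsection{Preliminaries}

Our estimator is (\ref{eq:fS}) with a data-driven set $S$. Let $n$ be large and let $M$ be the power of two in $[n^{1/10},2n^{1/10})$. Put
\[
R:=\lceil\log_2\log n\rceil,\qquad m:=\lfloor n/(2\cdot4^R)\rfloor .
\]
Divide $[-1,1)$ into $2M$ half-open cells of length $1/M$.

\begin{definition}\label{def:round}
A pairing round turns a list of $4N$ points in $[-1,1)$ into a list of $N$ such points, as follows.
\begin{enumerate}
\item Independently with probability $1/M$, replace each point by a uniform draw from $[-1,1)$.
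\item Call the first $N$ points anchors and the others partners. Within each cell, match the $t$-th anchor with the $t$-th partner, for $t=1,2,\ldots$
\item For each anchor $W$, in the original order, output $M(W-W')$, where $W'$ is its partner. Output $0$ if it has none.
\end{enumerate}
\end{definition}

A round divides a frequency by $M$ and, at worst, roughly squares its amplitude. After $r$ rounds, a frequency below $M^r$ is small enough to be located by direct search, provided its amplitude was at least of order $M^{-2^{-r}}$. This accounts for the two terms in (\ref{eq:rho}). The earlier lists then reveal the remaining base-$M$ digits of the frequency.

\begin{definition}\label{def:est}
The estimator $\hat f^\circ$ is computed as follows.
\begin{enumerate}
\item Let $\mathcal L_0$ consist of the first $4^Rm$ observations. For $1\le i\le R$, obtain $\mathcal L_i$ from $\mathcal L_{i-1}$ by a pairing round. Let $\hat\varphi_i(t)$ be the average of $\cos(\pi tW)$ over $W\in\mathcal L_i$.
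\item Set $S_{R+1}=\{0\}$. For $i=R,\ldots,1$, set
\[
S_i=\left\{l=Ml'+u:\ l'\in S_{i+1},\ u\in\{0,\ldots,M-1\},\ \hat\varphi_i(l/M)\ge2/M\right\}.
\]
If some $S_i$ has more than $M^4$ elements, stop and set $S_1=\{0\}$.
\item Compute (\ref{eq:fS}) from the last $\lfloor n/2\rfloor$ observations, with $J=2n$ and
\[
S=\{2,\ldots,n\}\cup\{l+1:\ l\in S_1,\ l\ge1\}.
\]
\end{enumerate}
\end{definition}

The lower bounds use one of the following two assumptions. Neither is proved, and neither is needed for the upper bound.

An instance of \emph{bounded distance decoding} (BDD) in dimension $d$ consists of a basis of a full-rank lattice $\Gamma\subseteq\Z^d$, a power of two $h\ge1$, and a point $y\in\Z^d$. It is promised that $\|x\|_\infty\ge d^2h$ for all nonzero $x\in\Gamma$, and that $y\in z+\Gamma$ for some $z$ with $\|z\|_\infty\le h$. The task is to find $z$.

\begin{condition}\label{c:bdd}
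There is $\delta>0$ with the following property. No quantum algorithm, running in time $2^{\delta d}$ times a polynomial in the input length, solves all BDD instances of dimension $d$ with probability at least $2/3$, for infinitely many $d$.
\end{condition}

An \emph{LWE sample} with modulus $q$, secret $z\in\Z^d$ and error law $P_d$ is a pair $(v,\langle v,z\rangle+\xi\bmod q)$. Here $v$ is uniform on $\Z_q^d$, and $\xi\sim P_d$ is independent of $v$.

\begin{condition}\label{c:lwe}
There are $\delta>0$, an integer $c\ge2$, and symmetric laws $P_d$ on $\Z\cap[-q/(8d),q/(8d)]$, where $q=2d^c$, with the following property. No classical randomized algorithm, running in time $2^{\delta d}$ with access to independent LWE samples, recovers every secret with $\|z\|_\infty\le q/(8d)$ with probability at least $2/3$, for infinitely many $d$.
\end{condition}

These are the usual exponential hardness assumptions for the two problems. Condition \ref{c:bdd} concerns worst-case instances. Using the Euclidean norm would change the factor $d^2$ only polynomially, and approximating the length of a shortest lattice vector within a polynomial factor reduces to this problem \cite{lm}. Condition \ref{c:lwe} is LWE \cite{regev09} in its short-secret form \cite{acps}.

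\subsection{Main results}

\begin{theorem}\label{thm:upper}
The estimator $\hat f^\circ$ can be implemented with running time $n^2(\log n)^{O(1)}$. For every $k>1/2$, $A\ge1$ and $\tau$,
\[
\Risk(\hat f^\circ)\lesssim\min\left\{\rho_\tau(n^{\kappa/10}),\ \ \tau(n)+(\log n/n)^\kappa\right\}.
\]
\end{theorem}

The estimator does not depend on $k$, $A$ or $\tau$, and the density may be unbounded. On the original class (\ref{eq:two}), the second bound is of order $(\log n/n)^\kappa$. The next theorem gives the converse to the first bound.

\begin{theorem}\label{thm:lower}
Fix $k>1/2$, $A\ge1$ and $\tau$. Let $\hat f$ be any estimator with running time $T=T(n)$.
\begin{itemize}
\item[(i)] Under Condition \ref{c:bdd}, $\Risk(\hat f)\gtrsim\rho_\tau(T^K)$.
\item[(ii)] Under Condition \ref{c:lwe}, $\Risk(\hat f)\gtrsim\tau(T^{K\log\log T})$.
\end{itemize}
In each case $K$ depends only on the constants in the condition.
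\end{theorem}

The hard densities have the form $1+\eta\cos(2\pi\nu x)$. They have only one unknown nonzero coefficient, so a larger $k$ does not help. Combining the two theorems shows how far the tail bound can be relaxed.

\begin{corollary}\label{col:dich}
Assume Condition \ref{c:bdd}. A polynomial-time estimator with $\Risk(\hat f)\lesssim n^{-\gamma}$ for some $\gamma>0$ exists if and only if $\tau(J)\lesssim J^{-b}$ for some $b>0$.
\end{corollary}

\subsection{Examples with Slowly Decaying Tails}

\begin{corollary}\label{col:ex}
Let $k>1$. For the lower bounds involving running time, assume either Condition \ref{c:bdd} or Condition \ref{c:lwe}.
\begin{itemize}
\item[(i)] Let $\tau(J)\asymp\exp(-(\log J)^a)$ with $0<a<1$. The minimax rate is $((\log n)^{1/a}/n)^\kappa$. Every polynomial-time $\hat f$ satisfies
\[
\log\left(1/\Risk(\hat f)\right)\lesssim(\log n\log\log n)^a,
\]
and $\hat f^\circ$ satisfies the reverse inequality.
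\item[(ii)] Let $\tau(J)\asymp(\log J)^{-b}$ with $b>0$. The minimax rate is $n^{-\kappa b/(\kappa+b)}$. Every polynomial-time $\hat f$ satisfies
\[
\Risk(\hat f)\gtrsim(\log n\log\log n)^{-b},
\]
and $\hat f^\circ$ satisfies the reverse inequality. Any estimator attaining the minimax rate has $\log T(n)\gtrsim n^{\kappa/(\kappa+b)}/\log n$.
\end{itemize}
\end{corollary}

For $a=1/2$, the minimax rate in (i) is the rate $(\log^2n/n)^\kappa$ of \cite{zhang}. Under either condition, no polynomial-time estimator attains any polynomial rate on this class.

In (ii), thresholding with $\log J\asymp n^{\kappa/(\kappa+b)}$ is minimax, so the bound on $\log T(n)$ is sharp up to the factor $\log n$. On the other hand, any estimator in the span of $\phi_1,\ldots,\phi_J$ has loss at least $\tau(J)$ at the density $1+\sqrt{\tau(J)}\,\phi_{J+1}$. With $J=n^p$ this loss is of order $(\log n)^{-b}$. Thus $\hat f^\circ$ improves on all such estimators by a factor $(\log\log n)^b$, without any hardness assumption.

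\section{Concluding Remarks}

For the cosine basis, the tail-sum restriction can be weakened to logarithmic decay while keeping a polynomial minimax rate. Under Condition \ref{c:bdd}, it must remain polynomial if such a rate is to be computed in polynomial time, and the function $\rho_\tau$ describes what can be computed otherwise. We have not identified the best powers of $n$ in Theorems \ref{thm:upper} and \ref{thm:lower}. We also do not know whether Corollary \ref{col:dich} follows from Condition \ref{c:lwe} alone.

\appendix

\section{Proofs for Section 3}

The re-ordering restriction gives, for all $t>0$,
\begin{equation}\label{eq:weak}
\sum_j\min\{\theta_j^2,t^2\}\le\int_0^\infty\min\{A^2x^{-2k},t^2\}\,dx\le Ct^{2\kappa},\qquad\|f\|_2^2\le C .
\end{equation}
Here and below, $C$ denotes constants depending only on $k$ and $A$.

\subsection{Proof of Lemma \ref{lm:thr}}

By Hoeffding's inequality, $P(|\hat\theta_j-\theta_j|>4\sqrt{\log J/n})\le2J^{-4}$. Hence, with probability at least $1-2J^{-3}$, all computed coefficients in $S$ are within $\lambda/2$ of their targets. On this event a retained index has $|\theta_j|\ge\lambda/2$, and a discarded one has $|\theta_j|\le3\lambda/2$. In both cases the squared error is at most $\min\{\theta_j^2,9\lambda^2/4\}$, and (\ref{eq:weak}) applies. Off the event, each index in $S$ contributes at most $12$. This adds at most $24J^{-2}\le24n^{-2}$ to the expectation. \qed

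\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from Lemma \ref{lm:thr}. For the lower bound, write $\psi=\psi_\tau(n)$ and $L=n\psi^{1/\kappa}$. Then $\psi\to0$ and $L\ge\log n$. Fix $\gamma$ with $1/(2k)<\gamma<\min\{1,\kappa/b\}$.

If $L>2\log n$, take $J=\lceil e^{L/2}\rceil$. Then $J\ge n$ and $(\log J/n)^\kappa<\psi$, so $\tau(J)\ge\psi$. If $L\le2\log n$, take $J=\lceil n^\gamma\rceil$. Then $\tau(J)\gtrsim n^{-\gamma b}$, while $\psi\le(2\log n/n)^\kappa$. In both cases, for large $n$,
\[
\tau(J)\ge\psi,\qquad J\ge n^\gamma,\qquad\log J\ge\gamma L/2 .
\]

Let $D=\lfloor\psi^{-1/(2k-1)}\rfloor$, so that $D\le n^{1/(2k)}\le J^{1/(2k\gamma)}$. Choose $D$ disjoint blocks in $\{2,\ldots,J\}$, each of size $q=\lfloor(J-1)/D\rfloor$. Then $\log q\ge c_1L$ for some $c_1>0$. For each choice of one index $j_i$ from every block, consider
\[
f=1+c_2\sqrt{\psi/D}\,\sum_{i=1}^D\phi_{j_i},\qquad 0<c_2\le2^{-k}.
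\]
The coefficient of each $\phi_{j_i}$ is at most $c_2D^{-k}\le(D+1)^{-k}$. Their squares sum to $c_2^2\psi\le\tau(J)$. Since $k>1$, we have $\|f-1\|_\infty\le\sqrt2c_2D^{1-k}<1$. Hence $f\in\tilde\Theta_k(A,\tau)$.

A Hamming ball of radius $D/2$ contains at most $2^Dq^{D/2}$ of the $q^D$ choices. A maximal packing therefore gives, for large $n$, at least $\exp(c_1LD/4)$ densities at mutual squared distance at least $c_2^2\psi$. For each of them, the Kullback--Leibler divergence of the sample from a uniform sample is at most
\[
nc_2^2\psi=c_2^2L\psi^{-1/(2k-1)}\le2c_2^2LD .
\]
For small $c_2$, Fano's inequality \cite{tsybakov} gives a risk of order at least $\psi$. \qed

\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{thm:upper}}

All statements below hold for large $n$, uniformly over the class. Note that $m/M^2\ge n^{1/2}$, $2^R\le2\log n$, and $M^R=\exp(O(\log n\log\log n))$.

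\emph{Step 1: One Round.} Suppose the $4N$ inputs are i.i.d.\ with density $g$, where $N\ge m$. After replacement they have density $\bar g=(1-1/M)g+1/(2M)$ on $[-1,1)$. Each cell $I$ then has probability $p_I\ge1/(2M^2)$. If $N_I$ and $N_I'$ count its anchors and partners, then
\[
P(N_I>N_I')\le E\,2^{N_I-N_I'}=(1+p_I)^N(1-p_I/2)^{3N}\le e^{-m/(4M^2)}.
\]
Extend the partners to an infinite i.i.d.\ sequence. This changes the output with probability at most $2Me^{-m/(4M^2)}$.

Given the cells of all points, their positions are independent, and no partner is used twice. The cells of the anchors are i.i.d. Hence the extended procedure outputs i.i.d.\ copies of $M(W-W')$, where a cell $I$ is drawn with probability $p_I$, and $W,W'$ are then drawn independently from $\bar g\mathbf 1_I/p_I$. Denote the density of this output by $\mathcal Tg$.

By the Young and Cauchy--Schwarz inequalities, the density of $W-W'$ has $L^2$ norm at most $\sum_I\|\bar g\mathbf 1_I\|_2\le\sqrt{2M}\|\bar g\|_2$. The uniform density has the smallest $L^2$ norm on $[-1,1)$, so $\|\bar g\|_2\le\|g\|_2$. Rescaling by $M$ gives
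\begin{equation}\label{eq:l2}
\|\mathcal Tg\|_2^2\le2\|g\|_2^2 .
\end{equation}
Write $\varphi_g(t)=\int e^{\mathrm i\pi tx}g(x)\,dx$. By Jensen's inequality,
\begin{equation}\label{eq:square}
\varphi_{\mathcal Tg}(t/M)=\sum_Ip_I\left|E[e^{\mathrm i\pi tW}\mid I]\right|^2\ge|\varphi_{\bar g}(t)|^2\ge\left(|\varphi_g(t)|-2/M\right)_+^2 .
\end{equation}

\emph{Step 2: A Good Event.} Let $g_i=\mathcal T^if$ and $\varphi_i=\varphi_{g_i}$. For $i\ge1$, $\varphi_i$ is real by (\ref{eq:square}). By Step 1 and induction, $\mathcal L_i$ is within total variation distance $2iMe^{-m/(4M^2)}$ of an i.i.d.\ sample from $g_i$ of size $4^{R-i}m$. Hoeffding's inequality and a union bound show that the event
\begin{equation}\label{eq:good}
|\hat\varphi_i(l/M)-\varphi_i(l/M)|\le\frac1{2M}\quad\text{for all }1\le i\le R,\ 0\le l<M^R
\end{equation}
fails with probability at most
\[
2R^2Me^{-m/(4M^2)}+2RM^Re^{-m/(8M^2)}\le1/n .
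\]
In Step 3 we work on this event. We use it only with $1/M$ in place of $1/(2M)$, which leaves room for rounding.

\emph{Step 3: The Search Succeeds.} Every $l\in S_i$ has $\varphi_i(l/M)\ge1/M$. Parseval's identity on $[-M,M]$ and (\ref{eq:l2}) give
\[
|S_i|\le M^2\sum_{l\in\Z}|\varphi_i(l/M)|^2=2M^3\|g_i\|_2^2\le2^{R+1}M^3\|f\|_2^2\le M^4 .
\]
So the search does not stop early. We claim that, for each $1\le r\le R$,
\begin{equation}\label{eq:found}
1\le\nu<M^r\ \text{ and }\ |\theta_{\nu+1}|\ge8M^{-2^{-r}}\quad\Longrightarrow\quad\nu\in S_1 .
\end{equation}
Put $x_i=|\varphi_i(\nu/M^i)|$. Then $x_0\ge|\theta_{\nu+1}|/\sqrt2\ge4(2/M)^{2^{-r}}$. If $x_i\ge4/M$, then (\ref{eq:square}) gives $x_{i+1}\ge x_i^2/4$. By induction,
\[
x_i\ge4(2/M)^{2^{i-r}}\ge8/M\qquad(0\le i\le r).
\]
Let $l_i=\lfloor\nu/M^{i-1}\rfloor$. For $i>r$ we have $l_i=0$, which lies in $S_i$ because $\hat\varphi_i(0)=1$. For $1\le i\le r$ we have $|l_i/M-\nu/M^i|<1/M$. The function $\varphi_i$ is nonnegative and $\pi$-Lipschitz, so
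\[
\hat\varphi_i(l_i/M)\ge(8-\pi-1)/M\ge2/M .
\]
Since $0\le l_i-Ml_{i+1}<M$, downward induction gives $l_i\in S_i$ for all $i$. As $l_1=\nu$, this proves (\ref{eq:found}).

\emph{Step 4: Bound on MISE.} On the event (\ref{eq:good}), (\ref{eq:found}) and (\ref{eq:weak}) give, for $1\le r\le R$,
\[
\sum_{j\ge2,\ j\notin S}\theta_j^2\le\tau(M^r)+CM^{-2\kappa2^{-r}}\le\tau(N^r)+CN^{-2^{-r}},\qquad N:=n^{\kappa/10}.
\]
The sum on the left is always at most $\min\{C,\tau(n)\}$. For $r>R$ we have $N^{-2^{-r}}\ge e^{-1}$, so the final bound holds for these $r$ too. The set $S$ is independent of the last $\lfloor n/2\rfloor$ observations and has at most $2n$ elements. Both risk bounds now follow from Lemma \ref{lm:thr}, because
\[
n^{-1}+(\log n/n)^\kappa\lesssim N^{-1/2}\le\rho_\tau(N).
\]

\emph{Step 5: Precision and Time.} Keep $P=\lceil\log^2n\rceil$ digits of the observations, the uniform draws and the evaluation point. As long as no point is assigned to the wrong cell, every list entry has error at most $\xi=(2M)^R2^{-P}$. The number $M^R\xi$ tends to zero faster than any power of $n$.

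A wrong assignment requires an exact point to lie within $\xi$ of a cell boundary. For the i.i.d.\ lists of Step 2, this has probability at most $\|g_i\|_2(4M\xi)^{1/2}$ per point, by Cauchy--Schwarz. So, outside an event of probability at most $1/n$, all the averages $\hat\varphi_i$ are computed to within $1/n$. The coefficients and the value of the final series are always computed to this accuracy. Step 2 and Lemma \ref{lm:thr} allow these errors.

The matching is done by sorting. The search evaluates at most $RM^5n=O(Rn^{3/2})$ cosines, and the last step evaluates $O(n^2)$. Each evaluation takes $(\log n)^{O(1)}$ operations. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For an integer $\nu\ge1$ and $0<\eta\le1/2$, put
\[
f_{\nu,\eta}(x):=1+\eta\cos(2\pi\nu x)=1+\frac{\eta}{\sqrt2}\,\phi_{2\nu+1}(x).
\]
Let $1/\bar T\le\epsilon\le1/2$. We say that $\hat f$ \emph{resolves} $(\bar T,Q,\epsilon)$ if there is $n$ with $T(n)\le\bar T$ such that
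\[
E_{f_{\nu,\eta}}\|\hat f_n-f_{\nu,\eta}\|_2^2\le\epsilon^2/256\qquad\text{for all }1\le\nu\le Q/2,\ 0<\eta\le\epsilon .
\]
If $\epsilon\le2^{-k}$ and $\epsilon^2\le\tau(Q)$, all these densities belong to $\tilde\Theta_k(A,\tau)$. In that case, failure to resolve implies $\Risk(\hat f)>\epsilon^2/256$ for every $n$ with $T(n)\le\bar T$. Lemmas \ref{lm:bdd} and \ref{lm:lwe} below show that resolving solves the two hard problems.

\emph{Step 1: Choice of Dimension.} Let $c_0$ be an absolute exponent valid in both lemmas, and fix an integer $L>c_0/\delta$. Put
\[
d=L\lceil\log_2T\rceil,\qquad\bar T=2^{d/L}\in[T,2T).
\]
With this $\bar T$, which is a function of $d$ alone, the algorithms in the lemmas meet the time bounds of Conditions \ref{c:bdd} and \ref{c:lwe} for large $d$. Also $d\to\infty$ as $n\to\infty$. Under the relevant condition, the hypothesis of the corresponding lemma therefore fails for all large $n$.

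Testing $1$ against $1+\phi_2/(2\sqrt n)$ shows that $\Risk(\hat f)\gtrsim1/n\ge1/T$ for every estimator. Let $\rho$ denote the claimed lower bound. We need only treat those $n$ for which $\rho>1/T$. Put $\epsilon=\sqrt\rho$. Since $\rho\to0$, we have $1/\bar T\le\epsilon\le\min\{1/2,2^{-k}\}$ for large $n$.

\emph{Step 2: Part (i).} Take $K=16L$, $N=T^K$ and $\rho=\rho_\tau(N)$. Then $N\ge2^{8d}$ and $N^{-1/2}<\rho<1/2$. Let $r\ge1$ be the largest integer with $N^{-2^{-r}}<\rho$, and put $B=2^r$. By (\ref{eq:rho}) and the choice of $r$,
\[
\tau(N^r)\ge\rho,\qquad\rho\le N^{-1/(2B)},\qquad B<\log_2N\le16d .
\]
Hence $\epsilon\le N^{-1/(4B)}\le4^{-d/B}$, and $2\le B\le d^2/2$ for large $n$. By Step 1 and Lemma \ref{lm:bdd}, $\hat f$ does not resolve $(\bar T,Q,\epsilon)$ for $Q=2(10B)^d$. Since $Q\le2^{6rd}\le N^r$, we have $\tau(Q)\ge\epsilon^2$. Therefore $\Risk(\hat f)>\rho/256$.

\emph{Step 3: Part (ii).} Let $Q=q^d$ with $q=2d^c$. For a constant $K$ depending only on $L$ and $c$, we have $Q\le T^{K\log\log T}$ for large $n$. Take $\rho=\tau(T^{K\log\log T})$, so that $\tau(Q)\ge\epsilon^2$. By Step 1 and Lemma \ref{lm:lwe}, $\hat f$ does not resolve $(\bar T,Q,\epsilon)$. Again $\Risk(\hat f)>\rho/256$. \qed

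\subsection{Proof of Corollary \ref{col:dich}}

Sufficiency follows from the second bound in Theorem \ref{thm:upper}. Conversely, suppose a polynomial-time estimator has risk $O(n^{-\gamma})$. Since $\rho_\tau$ is non-increasing, Theorem \ref{thm:lower}(i) gives a constant $K'$ with $\rho_\tau(n^{K'})<n^{-\gamma/2}$ for all large $n$. So some $r$ satisfies both $\tau(n^{K'r})\le n^{-\gamma/2}$ and $K'2^{-r}\ge\gamma/2$. The second inequality bounds $r$ by a constant $r_0$. Thus $\tau(n^{K'r_0})\le n^{-\gamma/2}$ for all large $n$, and monotonicity of $\tau$ completes the proof. \qed

\subsection{Proof of Corollary \ref{col:ex}}

The minimax rates follow from Theorem \ref{thm:minimax}. The two terms in $\psi_\tau$ balance at $\log J\asymp(\log n)^{1/a}$ in (i), and at $\log J\asymp n^{\kappa/(\kappa+b)}$ in (ii).

For the upper bounds, set $a=0$ in case (ii), and take $r=\lceil\frac{1-a}2\log_2\log N\rceil$ in (\ref{eq:rho}). Then
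\[
N^{-2^{-r}}\le\exp\left(-\tfrac12(\log N)^{(1+a)/2}\right)=o(\tau(N^r)).
\]
Theorem \ref{thm:upper} therefore gives $\Risk(\hat f^\circ)\lesssim\tau(n^{c_1\log\log n})$ for some $c_1>0$.

For the lower bounds, distinguish whether $r\ge\log_2\log N$ in (\ref{eq:rho}). This gives $\rho_\tau(N)\ge\min\{e^{-1},\tau(N^{\log_2\log N})\}$. So either part of Theorem \ref{thm:lower} yields $\Risk(\hat f)\gtrsim\tau(T^{K'\log\log T})$ for some $K'$. Substituting the two tails gives the bounds for polynomial time. In (ii), attaining the minimax rate forces $\log T\log\log T\gtrsim n^{\kappa/(\kappa+b)}$, which gives the last claim. \qed

\section{Additional Technical Results}

In this section the estimator $\hat f$ is fixed, and $\bar T$ and $d$ are sufficiently large integers. We write $\e(t)=e^{2\pi\mathrm it}$. We use three published algorithms.

\begin{itemize}
\item[(F1)] Given query access to $g:\Z_Q\to[-1,1]$ and a number $t\in(0,1)$, a randomized algorithm running in time polynomial in $\log Q$ and $1/t$ returns a list that, with probability at least $0.9$, contains every $\nu$ with $|Q^{-1}\sum_ag(a)\e(-a\nu/Q)|\ge t$. See \cite{ags,gls}.
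\item[(F2)] Given a basis of $\Gamma\subseteq\Z^d$ and $y\in\Z^d$, one can find in polynomial time a point of $\Gamma$ whose Euclidean distance from $y$ is at most $2^{d/2}$ times the minimum \cite{babai}.
\item[(F3)] Hermite and Smith normal forms are computable in polynomial time \cite{kb}. This gives an explicit decomposition of $G=\Z^d/\Gamma$ into cyclic groups. The quantum Fourier transform over $G$ can then be implemented with error $t$ in time polynomial in $\log|G|$ and $\log(1/t)$ \cite{kitaev}.
\end{itemize}

A \emph{$(Q,s,\beta)$-sample} is a random pair $(a,\zeta)$ such that $a$ is uniform on $\Z_Q$, $\zeta$ is a complex number with $|\zeta|\le1$, and
\[
E[\zeta\mid a]=\beta\,\e(as/Q).
\]

\begin{lemma}\label{lm:core}
There is a classical algorithm with inputs $\bar T$, $Q$ and $\gamma\in(0,1/3)$, and running time polynomial in $\bar T$, $\log Q$ and $\log(1/\gamma)$, with the following property. Suppose $\hat f$ resolves $(\bar T,Q,\epsilon)$ and $\epsilon\le\beta\le1$. Then, given i.i.d.\ $(Q,s,\beta)$-samples, the algorithm returns $s$ with probability at least $1-\gamma$. The degree of the polynomial is absolute.
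\end{lemma}

\begin{proof}
For a candidate $s'$, the mean of $\operatorname{Re}[\zeta\e(-as'/Q)]$ is $\beta\mathbf 1\{s'=s\}$, and $\beta\ge1/\bar T$. By Hoeffding's inequality, fresh samples identify $s$ in any polynomially long list that contains it. It therefore suffices to produce a list containing $s$ with probability at least $1/2$, and to repeat $O(\log(1/\gamma))$ times. If $Q<\bar T^3$, list all of $\Z_Q$.

Otherwise put $H=\lfloor Q/\bar T^2\rfloor$. We run the procedure below for every $n\le\bar T$, every multiple $s_0$ of $H$ in $[0,Q)$, and every power of two $w\in[1/(2\bar T),1]$. Each call to $\hat f$ is stopped after $\bar T$ steps. For one of these polynomially many choices, $n$ is the sample size in the definition of resolving, and
\[
\nu:=s-s_0\in[1,H],\qquad\eta:=w\beta\in(\epsilon/2,\epsilon].
\]
Here $s$ is represented in $\{1,\ldots,Q\}$. We analyze this choice.

Draw $4\bar T$ samples, and accept each with probability $\frac12(1+w\operatorname{Re}[\zeta\e(-as_0/Q)])$. The acceptance probability is $1/2$, so at least $n$ are accepted except with probability at most $e^{-\bar T/2}$. An accepted $a\in\{0,\ldots,Q-1\}$ has probability function $Q^{-1}f_{\nu,\eta}(a/Q)$.

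Put $X=(a+U)/Q$, with $U$ uniform on $[0,1)$. Its density is $f_{\nu,\eta}(\lfloor Qx\rfloor/Q)$, which differs from $f_{\nu,\eta}(x)$ by at most $2\pi\eta\nu/Q\le\pi/\bar T^2$. So $n$ such observations are within total variation distance $2/\bar T$ of a sample from $f_{\nu,\eta}$.

Give these observations to $\hat f_n$ and fix its coins. Draw one further uniform $U_0$. Let $g(a)$ be $\hat f_n((a+U_0)/Q)-1$, truncated to $[-1,1]$, and let
\[
g^*(a)=\eta\cos(2\pi\nu(a+U_0)/Q).
\]
For an exact sample from $f_{\nu,\eta}$,
\[
E\Big[Q^{-1}\sum_a(g(a)-g^*(a))^2\Big]\le E\|\hat f_n-f_{\nu,\eta}\|_2^2\le\epsilon^2/256 .
\]
With probability at least $3/4$, the average on the left is at most $\epsilon^2/64$. Since $0<\nu<Q/2$, the Fourier coefficient of $g^*$ at $\nu$ has modulus $\eta/2>\epsilon/4$. That of $g$ then has modulus at least $\epsilon/8\ge1/(8\bar T)$. Apply (F1) with $t=1/(16\bar T)$, and add $s_0$ to each element of the resulting list.

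The estimator reads at most $\bar T$ digits of each number. Drawing the uniform variables to $2\bar T$ digits changes these digits with probability $O(2^{-\bar T})$ for each $a$. In particular, rounding $U_0$ changes $g$ on an expected fraction $O(2^{-\bar T})$ of $\Z_Q$. Acceptance probabilities are computed to within $\bar T^{-3}$. Altogether the list contains $s$ with probability at least $3/4-1/10-O(1/\bar T)\ge1/2$.
\end{proof}

\begin{lemma}\label{lm:bdd}
There are an absolute constant $c_0$ and a quantum algorithm with the following property. Given $\bar T$ and a BDD instance of dimension $d$ and input length $I$, it runs in time $O((\bar TI)^{c_0})$. Suppose that $\hat f$ resolves $(\bar T,2(10B)^d,\epsilon)$ for some power of two $B\in[2,d^2/2]$ and some $\epsilon\le4^{-d/B}$. Then the algorithm solves the instance with probability at least $2/3$.
\end{lemma}

\begin{proof}
A proposed solution can be checked, so we may try all values of $B$ and assume that $B$ is known. By random sampling and primality testing, find a prime $Q\in[(10B)^d,2(10B)^d]$, with failure probability at most $2^{-d}$. Then $\hat f$ also resolves $(\bar T,Q,\epsilon)$. Put
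\[
h_i=B^ih,\qquad\ell_i=(2B)^id^2h\qquad(0\le i\le d).
\]

\emph{Step 1: A Chain of Sublattices.} We construct $\Gamma=\Gamma_0\supset\Gamma_1\supset\cdots\supset\Gamma_d$ such that all nonzero $x\in\Gamma_i$ have $\|x\|_\infty\ge\ell_i$. For $i=0$ this is the promise. Given $\Gamma_i$, choose a homomorphism $u_i:\Gamma_i\to\Z_Q$ by assigning independent uniform values to a basis. Let $\Gamma_{i+1}$ be its kernel.

The open cubes of side $\ell_i$ centered at the points of $\Gamma_i$ are disjoint. Hence $\Gamma_i$ has at most $(4B+1)^d$ points with $\|x\|_\infty<\ell_{i+1}$. Since $2B<Q$, no nonzero point among them lies in $Q\Gamma_i$. Each nonzero one therefore lies in the kernel with probability $1/Q$.

With probability at least $1-2d\,2^{-d}$, all $d$ steps succeed and all $u_i$ are nonzero. Assume so, and choose $b_i\in\Gamma_i$ with $u_i(b_i)=1$. Let $\Delta=\det\Gamma_d=Q^d\det\Gamma$. Its bit length is polynomial in $I$, so bases in Hermite normal form have polynomial size. Every $\Gamma_i$ contains $\Delta\Z^d$, so we may reduce points modulo $\Delta$.

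\emph{Step 2: Decoders.} A \emph{decoder at level $i$} is a deterministic circuit $D_i$ on $\Z_\Delta^d$ such that $D_i(y)=z$ whenever $y\in z+\Gamma_i$ and $\|z\|_\infty\le h_i$. We want a decoder at level $0$.

At level $d$, (F2) returns a lattice point whose sup-norm distance from $y-z$ is at most $(2^{d/2}\sqrt d+1)h_d<\ell_d$. This point must be $y-z$, which gives $D_d$. The next three steps build $D_i$ from $D_{i+1}$.

\emph{Step 3: Sampling Characters.} Let $G=\Z^d/\Gamma_{i+1}$ and $V=\{0,\ldots,h_{i+1}-1\}^d$. Prepare the state
\[
|V|^{-1/2}\sum_{v\in V}|v\rangle\,|v+\Gamma_{i+1}\rangle .
\]
The decoder $D_{i+1}$ computes the first register from the second. Run it reversibly to erase the first register. Then apply the Fourier transform over $G$ and measure. The outcome is a character $\chi$ of $G$, with probability $|\sum_{v\in V}\chi(v)|^2/(|G||V|)$. By orthogonality of characters, for every $y\in\Z^d$,
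\begin{equation}\label{eq:auto}
E\chi(y)=\frac{\#\{(v,v')\in V^2:v'-v\in y+\Gamma_{i+1}\}}{|V|}=\sum_{x\in y+\Gamma_{i+1}}\omega(x),
\end{equation}
where $\omega(x):=\prod_{j=1}^d(1-|x_j|/h_{i+1})_+$.

\emph{Step 4: A Hidden Frequency.} Since $Qb_i\in\Gamma_{i+1}$, there is $a\in\Z_Q$ with $\chi(b_i)=\e(a/Q)$. It can be computed exactly from the cyclic coordinates of $\chi$. Suppose $y\in z+\Gamma_i$ with $\|z\|_\infty\le h_i$, and put $s=u_i(y-z)$.

For $t\in\Z_Q$, the coset $y-tb_i+\Gamma_{i+1}$ is contained in $z+\Gamma_i$. It contains $z$ exactly when $t=s$. Because $h_i+h_{i+1}\le2Bh_i\le\ell_i$, the function $\omega$ vanishes at every point of $z+\Gamma_i$ other than $z$. Thus (\ref{eq:auto}) gives
\[
E\left[\chi(y)\,\e(-at/Q)\right]=\omega(z)\,\mathbf 1\{t=s\}\qquad(t\in\Z_Q).
\]
The case $y=z=0$ shows that $a$ is uniform. Fourier inversion then shows that $(a,\chi(y))$ is a $(Q,s,\beta)$-sample, with
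\[
\beta=\omega(z)\ge(1-1/B)^d\ge4^{-d/B}\ge\epsilon .
\]

\emph{Step 5: The Next Decoder.} Use Lemma \ref{lm:core} with $\gamma=(2\Delta)^{-d}$. The law of $\chi$ does not depend on $y$, so we draw the required characters and coins once and store them. This gives a deterministic circuit $y\mapsto\hat s(y)$. By a union bound over $\Z_\Delta^d$, with probability at least $1-2^{-d}$ it returns $s$ for every $y$ as in Step 4. For such $y$ we have $y-sb_i\in z+\Gamma_{i+1}$. Hence
\[
D_i(y):=D_{i+1}\left(y-\hat s(y)b_i\right)
\]
is a decoder at level $i$.

\emph{Step 6: Cost.} The circuit $D_i$ calls $D_{i+1}$ only once. So each level adds $(\bar TI)^{O(1)}$ gates to the decoder and uses $(\bar TI)^{O(1)}$ runs of Step 3. By (F3), the Fourier transforms can be implemented with total error at most $2^{-d}$ within such a time bound. The overall failure probability is $O(d2^{-d})$.
\end{proof}

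The last lemma is a version of the exchange between dimension and modulus in \cite{blprs}. We use a Fej\'er kernel in place of Gaussian rounding, which makes the identities exact.

\begin{lemma}\label{lm:lwe}
Let $q$ and $P_d$ be as in Condition \ref{c:lwe}. There is a classical algorithm with running time $O((\bar Tq)^{c_0})$, where $c_0$ is absolute, with the following property. If $\hat f$ resolves $(\bar T,q^d,\epsilon)$ for some $\epsilon$, then the algorithm recovers every LWE secret with $\|z\|_\infty\le q/(8d)$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Let $Q=q^d$, and let $F(t)=\sum_{l\in\Z}(1-2|l|/q)_+\,\e(lt)$. As $q$ is even, $F$ is a Fej\'er kernel, so it is even and nonnegative. For real $t$ and integers $|l|<q/2$,
\begin{equation}\label{eq:fejer}
\frac1q\sum_{v=0}^{q-1}F(v/q-t)\,\e(lv/q)=(1-2|l|/q)\,\e(lt).
\end{equation}

Take an LWE sample $(v,w)$ and set $t_{d+1}=0$. For $i=d,\ldots,1$, choose $t_i$ among the $q$ numbers $(j+t_{i+1})/q$, $0\le j<q$, with probability $F(v_i/q-t_i)/q$. These probabilities sum to one by (\ref{eq:fejer}) with $l=0$. Then $t_1=a/Q$ for an integer $0\le a<Q$, and $t_i\equiv q^{i-1}a/Q\pmod1$.

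The joint probability of $(v,a)$ is $Q^{-1}\prod_i\left(F(v_i/q-t_i)/q\right)$. So $a$ is uniform and, given $a$, the $v_i$ are independent with probabilities $F(v_i/q-t_i)/q$. By (\ref{eq:fejer}) and the symmetry of $P_d$,
\[
E[\e(w/q)\mid a]=\beta\,\e(as/Q),\qquad s=\sum_{i=1}^dz_iq^{i-1},
\]
where
\[
\beta=E\cos(2\pi\xi/q)\prod_{i=1}^d(1-2|z_i|/q)\ge\tfrac34\cos(\pi/4)>\tfrac12\ge\epsilon .
\]
Lemma \ref{lm:core} with $\gamma=1/10$ recovers $s$ modulo $Q$. Its balanced base-$q$ digits are $z_1,\ldots,z_d$. Computing the sampling probabilities to $O(\log(\bar Tq))$ digits changes the success probability by at most $1/10$.
\end{proof}

\end{document}
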